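# The optimal error after r rounds of communication for split equality generalized mixed equilibrium problems in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far methods for the split equality generalized mixed equilibrium problem with demi-contractive mappings can be improved when cost is measured in rounds of communication. Two agents each know one half of the data completely and compute for free, and some solution has norm at most $R$. In real Hilbert spaces, $r$ exchanges of one vector in each direction give exact local solutions $x,y$ with $\|Ax-By\|\le\rho/(r+1)$. Here $\rho=R(\lambda_A^{-1}+\lambda_B^{-1})^{-1/2}$, where $\lambda_A,\lambda_B$ bound $\|A\|^2,\|B\|^2$.

Our main result is that in $\mathbb R^d$, for fixed $r$ and $d\to\infty$, no randomized protocol improves on this value, constant included, even with $e^{o(d)}$ arbitrarily encoded bits. For affine data the same holds with $o(d^2)$ bits. For $r\ge1$ both thresholds have the right order. No oracle or linear span restriction is imposed. As applications, we obtain multi-round lower bounds for two-machine convex optimization in high dimension without the structural assumption of Arjevani and Shamir, who asked for such bounds.

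**MSC:** 47H09; 47J25; 68Q11; 90C25

**Keywords:** split equality problem; demi-contractive mappings; communication complexity; lower bound; transportation inequality

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces and let $C_i\subseteq H_i$ $(i=1,2)$ be nonempty, closed and convex. Given $F:C_1\times C_1\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] asks for $x^*\in C_1$ with

$$F(x^*,x)\ge0,\quad\forall x\in C_1.\tag{1.1}$$

In 2013, extending the split feasibility problem of Censor and Elfving [2], Moudafi and Al-Shemas [3] studied the split equality problem

$$x^*\in C_1,\quad y^*\in C_2,\quad Ax^*=By^*,\tag{1.2}$$

where $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear. Ma *et al.* [4] replaced the two sets by mixed equilibrium problems and fixed point sets of nonexpansive mappings.

In 2015, Rahaman *et al.* [5] considered the split equality generalized mixed equilibrium problem. It asks for $(x^*,y^*)\in C_1\times C_2$ with

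$$\begin{aligned}
&F(\lambda_1x^*+(1-\lambda_1)z,x)+\langle Tx^*,x-x^*\rangle+\phi(x)-\phi(x^*)\ge0,&&\forall x,z\in C_1,\\
&G(\lambda_2y^*+(1-\lambda_2)z',y)+\langle Sy^*,y-y^*\rangle+\varphi(y)-\varphi(y^*)\ge0,&&\forall y,z'\in C_2,\\
&Ax^*=By^*.
\end{aligned}\tag{1.3}$$

Here $\lambda_1,\lambda_2\in(0,1]$, the bi-mappings $F,G$ and the mappings $T,S$ are monotone, and $\phi,\varphi$ are convex. We write $\mathrm{GMEP}(F,T,\phi)$ and $\mathrm{GMEP}(G,S,\varphi)$ for the solution sets of the first two lines.

*Special cases:*

1. If $F,G,T,S,\phi,\varphi$ vanish, we recover (1.2).
2. If $F,G,T,S$ vanish, we obtain the split equality convex minimization problem.
3. If $T,S,\phi,\varphi$ vanish and $\lambda_1=\lambda_2=1$, we obtain the split equality equilibrium problem.

To find a solution whose components are also fixed by $k$-demi-contractive mappings $P$ and $Q$, they combined the resolvents of the two equilibrium problems in the scheme

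$$\begin{cases}
u_n=J^{F,T}_{\tau_n}x_n,\qquad v_n=J^{G,S}_{\tau_n}y_n;\\
x_{n+1}=((1-\alpha_n)I+\alpha_nP)(u_n-\gamma_nA^*(Au_n-Bv_n));\\
y_{n+1}=((1-\alpha_n)I+\alpha_nQ)(v_n+\gamma_nB^*(Au_n-Bv_n)).
\end{cases}\tag{1.4}$$

Their theorem asserts weak convergence, and strong convergence under demi-compactness. It is printed with $\alpha_n\in(k,1)$, although the proof needs $\alpha_n$ to stay below $1-k$. With that reading, summing their inequality (3.9) gives $\min_{n\le r}\|Au_n-Bv_n\|=O(r^{-1/2})$.

The two halves of (1.4) interact only by exchanging $Au_n$ and $Bv_n$ once per iteration. We ask what the best method with $r$ exchanges can achieve when each side may do anything at all with its own data.

Lower bounds on convergence rates usually restrict the method. They assume that iterates lie in a linear span, or that the data are reached through gradient, proximal or similar oracles; see [6–9]. They do not cover an agent who inspects its whole set or matrix and sends a coded summary of it.

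The closest work is that of Arjevani and Shamir [7]. They proved sharp round bounds for distributed convex optimization under a span assumption. Without that assumption they treated a single round, with up to $d^2/128$ bits in dimension $d$, and they left multiple rounds as an open question. For unrestricted methods, there are also bounds on the total number of bits [10–12] and round bounds for exact linear programming in terms of the number of constraints [13]. We know of no earlier bound for unrestricted methods that gives the optimal dimension-free error after $r$ rounds.

In this paper we show that the optimal error for (1.3), with the fixed point constraints included, is

$$\frac{R}{r+1}\sqrt{\frac{\lambda_A\lambda_B}{\lambda_A+\lambda_B}},\tag{1.5}$$

where $R$ bounds the norm of a solution and $\lambda_A,\lambda_B$ bound $\|A\|^2,\|B\|^2$. Precisely, (1.5) is the limit of the minimax error in $\mathbb R^d$ when $r$ is fixed, $d\to\infty$, and the number $b$ of bits satisfies $b/d\to\infty$ and $\ln b=o(d)$. The underlying estimates are nonasymptotic. As applications, we answer the question of [7] for two machines in sufficiently high dimension, including the case of strongly convex quadratics.

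Our hard instances use the chain of Nesterov [6], divided between the agents as in [7]. Lemma 2.2 follows the pointer chasing induction of Nisan and Wigderson [14]; see also Yehudayoff [15]. Inputs consisting of a vector and an orthogonal matrix were used by Raz [16]. There are two new steps. We run the induction in Wasserstein distance, so that it applies to rotations, and we transfer it to convex sets without losing the constant. The matching method is an averaged Peaceman–Rachford iteration [17]. Its $O(1/r)$ rate is known [18], and we include it for its constant.

## 2 Preliminaries

**Definition 2.1** A mapping $P:H\to H$ with $\operatorname{Fix}(P)\ne\emptyset$ is $k$-demi-contractive, where $0\le k<1$, if

$$\|Px-p\|^2\le\|x-p\|^2+k\|x-Px\|^2,\quad\forall x\in H,\ p\in\operatorname{Fix}(P).$$

The inequality is equivalent to $2\langle x-Px,x-p\rangle\ge(1-k)\|x-Px\|^2$. Any point $p$ satisfying it for all $x$ is fixed, as one sees by taking $x=p$. Hence $\operatorname{Fix}(P)$ is closed and convex. Under conditions (A1)–(A7) of [5], the two GMEP sets are closed and convex as well [5, Lemma 2.2]. This is the only consequence of those conditions that we use.

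**Definition 2.2** Fix $R,\lambda_A,\lambda_B>0$. An *instance* consists of data for (1.3) whose GMEP sets are closed and convex, together with demi-contractive mappings $P$ on $H_1$ and $Q$ on $H_2$. Its *local solution sets* are

$$\Omega_1=\operatorname{Fix}(P)\cap\mathrm{GMEP}(F,T,\phi),\qquad\Omega_2=\operatorname{Fix}(Q)\cap\mathrm{GMEP}(G,S,\varphi).$$

We require that $\|A\|^2\le\lambda_A$ and $\|B\|^2\le\lambda_B$, and that some $(x^*,y^*)\in\Omega_1\times\Omega_2$ satisfies $Ax^*=By^*$ and $\|x^*\|^2+\|y^*\|^2\le R^2$. The instance is *affine* if $\Omega_1$ and $\Omega_2$ are affine subspaces.

The point $u^*=Ax^*=By^*$ satisfies $\|u^*\|^2(\lambda_A^{-1}+\lambda_B^{-1})\le R^2$, that is,

$$\|u^*\|\le\rho:=R\sqrt{\frac{\lambda_A\lambda_B}{\lambda_A+\lambda_B}}.\tag{2.1}$$

**Definition 2.3** In a *protocol with $r$ rounds*, two agents have private inputs and share a random seed independent of the inputs. In each round both agents send a message at the same time. Each message, and each final output, is an arbitrary measurable function of the agent's input, the seed, and the messages of the preceding rounds. The protocol *uses $b$ bits* if, for each seed, there are at most $2^b$ possible transcripts.

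For an instance, the input of agent 1 is $(C_1,F,T,\phi,\lambda_1,P,A)$, and the input of agent 2 is the other half. Throughout, we put

$$N=r+1.$$

For probability measures on a compact metric space, $W(\nu',\nu)$ denotes the least expected distance over all couplings. It is a metric, and $|\int h\,d\nu'-\int h\,d\nu|\le W(\nu',\nu)$ for every 1-Lipschitz $h$. We write $\mathrm{KL}$ for relative entropy with natural logarithms.

**Theorem 2.1** ([19, 20]) *Let $\mu$ be the Haar probability measure on $SO(D)$, $D\ge3$. Every probability measure $\mu'$ on $SO(D)$ has a coupling $(U',U)$ with $\mu$ such that, in the Hilbert–Schmidt norm,*

$$\mathbb E\|U'-U\|_{HS}^2\le\frac{8}{D-2}\,\mathrm{KL}(\mu'\,\|\,\mu).$$

This is the Otto–Villani theorem [19] applied to the logarithmic Sobolev inequality on $SO(D)$, whose Ricci curvature is $(D-2)/4$ [20, Chapter 5].

**Lemma 2.1**

(i) *For $\eta>0$, the unit ball of a $d$-dimensional normed space has an $\eta$-net with at most $(1+2/\eta)^d$ points.*

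(ii) *If $m\ge2$, $\sigma>0$ and $D\ge4\sigma^{-2}\ln m$, there are unit vectors $a_1,\dots,a_m\in\mathbb R^D$ with $|\langle a_i,a_l\rangle|\le\sigma$ for $i\ne l$.*

*Proof* Part (i) is the usual volume estimate. For (ii), draw the vectors independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-D\sigma^2/2}\le2m^{-2}$. There are fewer than $m^2/2$ pairs. □

We now set up the main lemma. Let $X$ be a compact metric space with a Borel probability measure $\nu$. Let $\mu$ be a probability measure on a compact set of nonexpansive self-mappings of $X$. For any probability measure $\mu'$ on this set and any $\xi\in X$, let $\mu'_\xi$ be the law of $f(\xi)$ when $f$ has law $\mu'$. We assume the following, for some constant $c$:

- (B1) $\mu_\xi=\nu$ for every $\xi\in X$;
- (B2) if $0<p\le1$ and $\mu'\le\mu/p$, then $\int W(\mu'_\xi,\nu)\,d\nu(\xi)\le c\sqrt{\ln(1/p)}$.

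For $j\ge1$, put $o(j)=2$ if $N-j$ is even and $o(j)=1$ otherwise. Draw $f_1,\dots,f_N$ independently from $\mu$ and give $f_j$ to agent $o(j)$. Fix $\xi_0\in X$ and define

$$\xi_j=f_j(\xi_{j-1}),\quad1\le j\le N.\tag{2.2}$$

**Lemma 2.2** *Assume (B1)–(B2), and run a deterministic protocol with $r$ rounds and $b$ bits on these inputs. Let $w$ be any quantity that agent 1 computes from its mappings and the messages. Let $g(w,\xi)$ be bounded, measurable and 1-Lipschitz in $\xi$, with $\int g(w,\xi)\,d\nu(\xi)\ge\gamma$ for every value of $w$. Then*

$$\mathbb E\,g(w,\xi_N)\ge\gamma-rc\sqrt b.$$

*Proof* Add an empty round $N$. For $1\le j\le N$, let $Z_j$ be the list consisting of

- the messages of agent $o(j)$ in rounds $1,\dots,j-1$, and
- the messages of agent $o(j+1)$ in rounds $1,\dots,j$.

Let $\mathcal F_j$ be generated by $f_1,\dots,f_{j-1}$ and $Z_j$, and let $\nu_j$ be the conditional law of $\xi_j$ given $\mathcal F_j$. We claim that

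$$\mathbb E\,W(\nu_j,\nu)\le(j-1)c\sqrt b.\tag{2.3}$$

The list $Z_1$ depends only on the input of agent $o(2)$, so it is independent of $f_1$. By (B1), $\nu_1=\nu$.

Now let $j<N$ and fix the values of $f_1,\dots,f_{j-1}$. Each message in $Z_j$ is determined by its sender's input and by earlier messages in $Z_j$. Therefore an event $\{Z_j=z\}$ is the intersection of a condition on the input of agent 1 and a condition on the input of agent 2. It follows that the remaining mappings of the two agents are independent given $\mathcal F_j$.

Let $p$ be the probability of the observed value of $Z_j$ given $f_1,\dots,f_{j-1}$. Let $\mu'$ be the conditional law of $f_{j+1}$ given $\mathcal F_j$. Since $f_{j+1}$ is independent of $f_1,\dots,f_{j-1}$, we have $\mu'\le\mu/p$. Since $Z_j$ takes at most $2^b$ values, $\mathbb E\ln(1/p)\le b$. Put $h(\xi)=W(\mu'_\xi,\nu)$. By (B2) and Jensen's inequality,

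$$\mathbb E\int h\,d\nu\le c\sqrt b.\tag{2.4}$$

The random function $h$ is $\mathcal F_j$-measurable. It is also 1-Lipschitz, because the coupling $(f(\xi),f(\xi'))$ shows that $W(\mu'_\xi,\mu'_{\xi'})\le\operatorname{dist}(\xi,\xi')$.

We pass from $\mathcal F_j$ to $\mathcal F_{j+1}$ by revealing $f_j$ and the messages of agent $o(j)$ in rounds $j$ and $j+1$. Given $\mathcal F_j$, these are functions of that agent's input, so they are conditionally independent of $f_{j+1}$. Thus $f_{j+1}$ still has law $\mu'$ given $\mathcal F_{j+1}$. Since $\xi_j$ is $\mathcal F_{j+1}$-measurable, $\nu_{j+1}=\mu'_{\xi_j}$. Consequently,

$$\mathbb E\,W(\nu_{j+1},\nu)=\mathbb E\,h(\xi_j)=\mathbb E\int h\,d\nu_j\le\mathbb E\int h\,d\nu+\mathbb E\,W(\nu_j,\nu).$$

Together with (2.4), this proves (2.3).

Finally, $f_N$ belongs to agent 2, and $Z_N$ contains every message. Hence $w$ is $\mathcal F_N$-measurable, and

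$$\mathbb E[g(w,\xi_N)\mid\mathcal F_N]=\int g(w,\xi)\,d\nu_N(\xi)\ge\gamma-W(\nu_N,\nu).$$

Taking expectations and using (2.3) finishes the proof. □

**Lemma 2.3** *Consider a deterministic protocol with $r$ rounds and $b\ge1$ bits, and the chain (2.2).*

(i) *Let the $f_j$ be Haar distributed on $SO(D)$, $D\ge4$, and let $\xi_0$ be a unit vector. If agent 1 computes $w\in\mathbb R^D$, then*

$$\mathbb E\min\{\|w-\xi_N\|,1\}\ge1-\frac{4N\sqrt b}{D}.$$

(ii) *Let the $f_j$ be uniformly random self-mappings of $\{1,\dots,m\}$. If agent 1 computes a probability vector $w$ on this set, then*

$$\mathbb E\,w(\xi_N)\le\frac1m+r\sqrt{\frac b{2m}}.$$

*Proof* In both cases $\nu$ is the uniform measure and (B1) is clear. If $\mu'\le\mu/p$, then $\mathrm{KL}(\mu'\|\mu)\le\ln(1/p)$.

(i) Let $X$ be the unit sphere with the Euclidean distance. The coupling of Theorem 2.1 gives

$$\int W(\mu'_\xi,\nu)\,d\nu(\xi)\le\Big(\mathbb E\int\|(U'-U)\xi\|^2d\nu(\xi)\Big)^{1/2}=\Big(\frac{\mathbb E\|U'-U\|_{HS}^2}{D}\Big)^{1/2}\le\frac4D\sqrt{\ln(1/p)}.$$

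So (B2) holds with $c=4/D$. Take $g(w,\xi)=\min\{\|w-\xi\|,1\}$. If $e$ is a unit vector with $w\in\mathbb Re$, then

$$g(w,\xi)\ge\sqrt{1-\langle\xi,e\rangle^2}\ge1-\langle\xi,e\rangle^2.$$

Lemma 2.2 therefore applies with $\gamma=1-1/D$. It remains to note that $1+4r\sqrt b\le4N\sqrt b$.

(ii) Give $X=\{1,\dots,m\}$ the discrete metric. Every self-mapping is then nonexpansive, and $W$ is the total variation distance. Subadditivity of entropy gives $\sum_\xi\mathrm{KL}(\mu'_\xi\|\nu)\le\mathrm{KL}(\mu'\|\mu)$. By Pinsker's inequality and Jensen's inequality, (B2) holds with $c=(2m)^{-1/2}$. Apply Lemma 2.2 with $g(w,\xi)=1-w(\xi)$ and $\gamma=1-1/m$. □

## 3 Complexity results

In this section we first attain the value (1.5) and then show that it cannot be lowered.

**Theorem 3.1** *Given an instance in real Hilbert spaces, put $s_0=t_0=0$ and, for $0\le n\le r$, let*

$$\begin{cases}
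x_n\in\operatorname{argmin}\{\|Ax-t_n\|:x\in\Omega_1,\ \|x\|\le R\};\\
y_n\in\operatorname{argmin}\{\|By-s_n\|:y\in\Omega_2,\ \|y\|\le R\};\\
s_{n+1}=2Ax_n-t_n,\qquad t_{n+1}=2By_n-s_n.
\end{cases}\tag{3.1}$$

*In round $n=1,\dots,r$ the agents exchange $s_n$ and $t_n$. They output $\bar x=\frac1N\sum_{n=0}^rx_n$ and $\bar y=\frac1N\sum_{n=0}^ry_n$. Then:*

(I) *$\bar x\in\Omega_1$, $\bar y\in\Omega_2$ and $\|A\bar x-B\bar y\|\le\rho/N$.*

(II) *If $H_3=\mathbb R^d$ and $0<\delta<1$, the messages can be rounded so that the protocol uses $2r\lceil d\log_2(14N/\delta)\rceil$ bits and (I) holds with $(1+\delta)\rho/N$ in place of $\rho/N$.*

*Proof* The feasible sets in (3.1) are convex and weakly compact. Their images under $A$ and $B$ are therefore closed and convex, and both contain $u^*$. So the minimizers exist, and $\bar x\in\Omega_1$ and $\bar y\in\Omega_2$ by convexity.

The point $s_{n+1}$ is the reflection of $t_n$ in the first image, and $t_{n+1}$ is the reflection of $s_n$ in the second. These reflections are nonexpansive and fix $u^*$. By (2.1), all $s_n$ and $t_n$ lie within $\rho$ of $u^*$. Moreover,

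$$2(Ax_n-By_n)=(s_{n+1}-t_{n+1})-(s_n-t_n).\tag{3.2}$$

Summing gives $2N\|A\bar x-B\bar y\|=\|s_N-t_N\|\le2\rho$, which is (I).

For (II), put $\eta=\delta/(2N)$. Round each transmitted vector to a fixed $\eta\rho$-net of the ball of radius $3\rho$. By Lemma 2.1, $(7/\eta)^d$ points suffice. Inductively, the $n$th vectors lie within $(1+\min\{n,r\}\eta)\rho$ of $u^*$, both before and after rounding, so they stay in that ball. The sum of the identities (3.2) acquires $2r$ errors, each of norm at most $\eta\rho$. Hence

$$2N\|A\bar x-B\bar y\|\le2(1+r\eta)\rho+2r\eta\rho\le2(1+\delta)\rho.\qquad\square$$

For the lower bounds, let $b\ge1$ and $0<\delta<1$. We use two conditions on the dimension:

- (D1) $d\ge5N^2\sqrt b/\delta$;
- (D2) $d\ge65N^3\delta^{-2}\ln(9N^2b/\delta^2)$.

**Theorem 3.2** *Let $\rho>0$ and assume (D1) or (D2). Consider a protocol with $r$ rounds and $b$ bits in which agent $i$ receives a closed convex set $K_i\subseteq\mathbb R^d$ and agent 1 outputs $w\in\mathbb R^d$. Then there are sets $K_1,K_2$ with a common point of norm $\rho$ such that*

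$$\mathbb E\min\Big\{\operatorname{dist}(w,K_1)+\operatorname{dist}(w,K_2),\ \frac\rho N\Big\}\ge(1-\delta)\frac\rho N.\tag{3.3}$$

*The expectation is over the seed. The sets can be taken to be affine subspaces under (D1), and polytopes under (D2).*

*Proof* We construct random sets and prove (3.3), on average over the sets, for every deterministic protocol. Averaging over the seed and then fixing the sets gives the theorem.

By scaling we may assume $\rho=\sqrt N$. The sets will lie in $(\mathbb R^D)^N$ with $ND\le d$, which we regard as a subspace of $\mathbb R^d$. Let $u^i=(u^i_1,\dots,u^i_N)$ be the projection of $w$ onto $K_i$. Agent 1 can compute $u^1$. Put

$$\Delta=\sum_{j=1}^N\|u^1_j-u^2_j\|.$$

Then $\Delta\le\sqrt N\|u^1-u^2\|\le\sqrt N(\operatorname{dist}(w,K_1)+\operatorname{dist}(w,K_2))$. Since $\rho/N=1/\sqrt N$, it suffices to prove

$$\mathbb E\min\{\Delta,1\}\ge1-\delta.\tag{3.4}$$

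*Affine subspaces.* Assume (D1) and let $D=\lfloor d/N\rfloor$. Since $d/N\ge5$, we have $D\ge4d/(5N)\ge4N\sqrt b/\delta$. Take the rotations of Lemma 2.3(i). With the convention $u_0=\xi_0$, define

$$K_i=\{u\in(\mathbb R^D)^N:u_j=f_ju_{j-1}\text{ for all }1\le j\le N\text{ with }o(j)=i\}.$$

The set $K_i$ depends only on the rotations of agent $i$. Both sets contain $(\xi_1,\dots,\xi_N)$, whose norm is $\sqrt N$.

Let $e_j=\|u_j^{o(j+1)}-\xi_j\|$, so that $e_0=0$. Since $f_j$ is an isometry,

$$\|u_j^{o(j)}-\xi_j\|=\|f_ju^{o(j)}_{j-1}-f_j\xi_{j-1}\|=e_{j-1}.$$

Thus $e_j\le e_{j-1}+\|u_j^1-u_j^2\|$. Summing, we obtain $\|u^1_N-\xi_N\|=e_N\le\Delta$. Lemma 2.3(i), applied to $u_N^1$, gives (3.4).

*Polytopes.* Assume (D2) and put

$$m=\lceil8N^2b/\delta^2\rceil,\qquad\sigma=\frac\delta{4N},\qquad D=\lceil4\sigma^{-2}\ln m\rceil.$$

Then $m\le9N^2b/\delta^2$ and $D\le65N^2\delta^{-2}\ln m$, so $ND\le d$. Take the vectors $a_1,\dots,a_m$ of Lemma 2.1(ii) and the random mappings of Lemma 2.3(ii).

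With the convention $\omega_0=\xi_0$, call a word $\omega\in\{1,\dots,m\}^N$ *$i$-admissible* if $\omega_j=f_j(\omega_{j-1})$ for all $1\le j\le N$ with $o(j)=i$. Define

$$K_i=\operatorname{conv}\{(a_{\omega_1},\dots,a_{\omega_N}):\omega\text{ is }i\text{-admissible}\}.$$

Again $K_i$ depends only on the mappings of agent $i$. Both sets contain $(a_{\xi_1},\dots,a_{\xi_N})$, whose norm is $\sqrt N$.

Represent $u^i$ as the mean of a probability distribution on the $i$-admissible words, chosen by a fixed rule from $u^i$ and the mappings of agent $i$. Let $\theta^i_j$ be the mass of the words with $\omega_j=\xi_j$, so that $\theta_0^i=1$. Near orthogonality and admissibility give, respectively,

$$|\langle u^i_j,a_{\xi_j}\rangle-\theta^i_j|\le\sigma,\qquad\theta_j^{o(j)}\ge\theta_{j-1}^{o(j)}.$$

Therefore

$$\theta_j^{o(j+1)}\ge\theta^{o(j)}_{j-1}-\|u_j^1-u_j^2\|-2\sigma.$$

Summing over $j$ yields $\Delta\ge1-\theta_N^1-2N\sigma$. The right side is at most 1, so it is also a lower bound for $\min\{\Delta,1\}$.

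Agent 1 can compute the law of $\omega_N$ under its own distribution, and $\theta_N^1$ is the value of this law at $\xi_N$. By Lemma 2.3(ii),

$$\mathbb E\min\{\Delta,1\}\ge1-\frac1m-r\sqrt{\frac b{2m}}-2N\sigma\ge1-\frac\delta8-\frac\delta4-\frac\delta2.$$

This proves (3.4). □

The iterates of (1.4) need not be local solutions. To cover such outputs, we measure the error by

$$\mathcal E(x,y)=\|Ax-By\|+\sqrt{\lambda_A}\,\|x-Px\|+\sqrt{\lambda_B}\,\|y-Qy\|.$$

On $\Omega_1\times\Omega_2$ this equals $\|Ax-By\|$.

**Theorem 3.3** *Let $H_1=H_2=H_3=\mathbb R^d$, let $\rho$ be given by (2.1), and assume (D1) or (D2). For every protocol with $r$ rounds and $b$ bits, there is an instance on which the outputs $x$ of agent 1 and $y$ of agent 2 satisfy*

$$\mathbb E\min\Big\{\mathcal E(x,y),\frac\rho{r+1}\Big\}\ge(1-\delta)\frac\rho{r+1}.\tag{3.5}$$

*In this instance $C_1=C_2=\mathbb R^d$, the mappings $F,G,T,S,\phi,\varphi$ vanish, $A=\sqrt{\lambda_A}I$ and $B=\sqrt{\lambda_B}I$. The mappings $P$ and $Q$ are metric projections onto affine subspaces under (D1), and onto polytopes under (D2).*

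*Proof* Given sets $K_1,K_2$ with a common point $u^*$ of norm $\rho$, let $P$ and $Q$ be the projections onto $\lambda_A^{-1/2}K_1$ and $\lambda_B^{-1/2}K_2$. Then $(\lambda_A^{-1/2}u^*,\lambda_B^{-1/2}u^*)$ is a solution of norm $R$. Run the protocol and let agent 1 output $w=Ax$. We have

$$\operatorname{dist}(w,K_1)=\sqrt{\lambda_A}\|x-Px\|,\qquad\operatorname{dist}(w,K_2)\le\|Ax-By\|+\sqrt{\lambda_B}\|y-Qy\|.$$

Now apply Theorem 3.2. □

**Remark 3.1** By Markov's inequality, (3.5) implies that, for $0<t<1$, the event $\mathcal E(x,y)\le(1-t)\rho/(r+1)$ has probability at most $\delta/t$.

The hard instances satisfy every assumption on the data in [5, Theorem 3.1], including demi-closedness and demi-compactness. The bound applies to (1.4), and to every modification with one exchange per iteration, once the transmitted vectors are rounded. Under (D2), the number of digits kept may even grow exponentially with $d$.

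Let $\varepsilon(r,d,b)$ be the infimum of the worst-case value of $\mathbb E\|Ax-By\|$ over protocols with $r$ rounds and $b$ bits whose outputs lie in $\Omega_1\times\Omega_2$. The worst case is taken over instances with $H_1=H_2=H_3=\mathbb R^d$. Define $\varepsilon_{\rm aff}(r,d,b)$ in the same way for affine instances.

**Corollary 3.1** *Fix $r\ge1$, and let $d\to\infty$ with $b=b(d)$ and $b/d\to\infty$. Then:*

(I) *$\varepsilon(r,d,b)\to\rho/(r+1)$ if $(\ln b)/d\to0$, and $\varepsilon(r,d,b)\to0$ if $(\ln b)/d\to\infty$.*

(II) *$\varepsilon_{\rm aff}(r,d,b)\to\rho/(r+1)$ if $b/d^2\to0$, and $\varepsilon_{\rm aff}(r,d,b)\to0$ if $b/d^2\to\infty$.*

*Proof* The positive limits follow from Theorems 3.1(II) and 3.3, since $\delta$ is arbitrary. For the zero limits, fix $0<\eta<1$. We use a single round.

(I) Fix an $\eta\rho$-net of the ball of radius $\rho$, with at most $(3/\eta)^d$ points. Each agent sends the set of net points within $\eta\rho$ of its image set from the proof of Theorem 3.1. A net point nearest to $u^*$ belongs to both sets. Both agents select the first common point and output a local solution whose image is within $\eta\rho$ of it. The error is at most $2\eta\rho$, and at most $2(3/\eta)^d$ bits are used.

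(II) The distance from $u$ to the affine subspace $A\Omega_1$ is $\|\Pi u-\Pi u^*\|$, where $\Pi$ is an orthogonal projection. Agent 1 knows $\Pi$, and also $\Pi u^*$, which is the least-norm point of $A\Omega_1$. It sends them to accuracy $\eta$ in operator norm and $\eta\rho$ in norm, respectively. Agent 2 does the same. By Lemma 2.1(i), this takes $2\lceil(d^2+d)\log_2(3/\eta)\rceil$ bits.

Both distance functions are now known to within $2\eta\rho$ on the ball of radius $\rho$. The agents select the same minimizer, over that ball, of the larger of the two approximations. Comparison with $u^*$ shows that this point is within $4\eta\rho$ of both $A\Omega_1$ and $B\Omega_2$. Projecting it onto them and taking preimages gives error at most $8\eta\rho$.

Since $\eta$ is arbitrary, both zero limits follow. □

**Remark 3.2** The optimal value is the same for demi-contractive mappings as for metric projections. Scheme (3.1) uses exact local minimization, so it gives no bound on the number of evaluations of $P$, $Q$ or the resolvents. We do not claim that the powers of $N$ in (D1) and (D2) are optimal.

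## 4 Applications

### 4.1 Application to the special split equality problems

The lower bound does not depend on the presence of fixed point constraints.

**Corollary 4.1** *Assume (D1) or (D2), and let $P=Q=I$. In each of the special cases 1–3 of Section 1, every protocol with $r$ rounds, $b$ bits and outputs in $\Omega_1\times\Omega_2$ has an instance in $\mathbb R^d$ with $\mathbb E\|Ax-By\|\ge(1-\delta)\rho/(r+1)$.*

*Proof* It suffices to realize the sets $\Omega_1,\Omega_2$ of Theorem 3.3 in each case. In case 1, take $C_i=\Omega_i$. In cases 2 and 3, take $C_i=\mathbb R^d$ and $\psi=\frac12\operatorname{dist}^2(\cdot,\Omega_1)$. Put $\phi=\psi$ in case 2 and $F(x,x')=\psi(x')-\psi(x)$ in case 3. Treat $\Omega_2$ in the same way. □

### 4.2 Application to distributed convex minimization

Suppose that agent $i$ receives a convex function $\psi_i$ on $\mathbb R^d$, and that agent 1 outputs an approximate solution $w$ of

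$$\text{minimize }\ \Psi=\psi_1+\psi_2.\tag{4.1}$$

Up to a factor 2 in the objective, this is the two-machine problem of [7].

**Theorem 4.1** *Assume (D1) or (D2), and let $R,L,\lambda>0$. For every protocol with $r$ rounds and $b$ bits, and for each class below, there is a problem (4.1) in that class on which $\mathbb E\Psi(w)-\min\Psi$ is at least:*

(i) *$(1-\delta)R/(r+1)$, for 1-Lipschitz $\psi_i$ such that $\Psi$ has a minimizer of norm $R$;*

(ii) *$(1-\delta)^2LR^2/(4(r+1)^2)$, for $\psi_i$ with $L$-Lipschitz gradients such that $\Psi$ has a minimizer of norm $R$;*

(iii) *$(1-\delta)^2/(4\lambda(r+1)^2)$, for $\psi_i$ such that $\psi_i-\frac\lambda2\|\cdot\|^2$ is convex and 1-Lipschitz.*

*Under (D1), the functions in (ii) can be taken to be quadratic.*

*Proof* Apply Theorem 3.2 and write $d_i=\operatorname{dist}(\cdot,K_i)$.

For (i), take $\rho=R$ and $\psi_i=d_i$.

For (ii), take $\rho=R$ and $\psi_i=\frac L2d_i^2$. Then $\min\Psi=0$ and $\Psi\ge\frac L4(d_1+d_2)^2$, and Jensen's inequality applies.

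For (iii), take $\psi_i=d_i+\frac\lambda2\|\cdot\|^2$. Since $\min\Psi\le\lambda\rho^2$, the expected gap is at least $(1-\delta)\rho/N-\lambda\rho^2$. Choose $\rho=(1-\delta)/(2\lambda N)$. □

These are the orders in $r$ obtained in [7, Theorems 1 and 2] under the span assumption.

### 4.3 Application to strongly convex quadratic optimization

**Theorem 4.2** *Assume (D1). Let $R>0$ and $0<\lambda<L$, and put $\kappa=L/\lambda$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For every protocol with $r$ rounds and $b$ bits, there are quadratic functions $\psi_1,\psi_2$ with Hessians between $\lambda I$ and $LI$ such that the solution $w^*$ of (4.1) has norm $R$ and*

$$\mathbb E\min\{\|w-w^*\|,\ q^rR\}\ge(1-\delta)q^rR.$$

*Proof* Put $\beta=(L-\lambda)/2$. For $s\in\ell^2$, with the convention $s_0=0$, define

$$\Phi_i(s)=\lambda\|s\|^2+\beta\sum_{j\ge1,\ o(j)=i}(s_j-s_{j-1})^2.$$

The pairs of indices in each sum are disjoint, so $\lambda\|s\|^2\le\Phi_i(s)\le L\|s\|^2$. Since $\beta(1-q)^2=2\lambda q$, the sequence $(q^j)_{j\ge1}$ satisfies the optimality equations of

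$$\tfrac12(\Phi_1+\Phi_2)(s)-\beta s_1.\tag{4.2}$$

Let $\mathbf e_j$ be the unit vectors of $\ell^2$. Restrict (4.2) to the span of the orthonormal vectors

$$\mathbf e_1,\ \dots,\ \mathbf e_{N-1},\ \sqrt{1-q^2}\sum_{j\ge N}q^{j-N}\mathbf e_j.$$

In this basis $\Phi_i$ has a tridiagonal matrix $M_i$ with spectrum in $[\lambda,L]$. Its $(j,j-1)$ entry vanishes unless $o(j)=i$. The linear term becomes $-\beta't_1$ with $0<\beta'\le\beta$. The span contains $(q^j)_{j\ge1}$, so the restricted minimizer is

$$t^*=\big(q,\dots,q^{N-1},\,q^N/\sqrt{1-q^2}\big).$$

In particular, $\|t^*\|=q/\sqrt{1-q^2}$ and $t_N^*=q^r\|t^*\|$.

Let $D=\lfloor d/N\rfloor$ and take the rotations of Lemma 2.3(i). Let $V$ be the block diagonal orthogonal matrix with blocks $V_j=f_j\cdots f_1$. On $(\mathbb R^D)^N$ define

$$\psi_i(u)=\tfrac12\langle V(M_i\otimes I_D)V^{\mathsf T}u,u\rangle-\mathbf 1_{\{o(1)=i\}}\,\beta'\langle u_1,f_1\xi_0\rangle,$$

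and add $\frac\lambda2\|\cdot\|^2$ on the remaining coordinates of $\mathbb R^d$.

The diagonal blocks of the Hessian are multiples of $I_D$. Its $(j,j-1)$ block is $(M_i)_{j,j-1}V_jV_{j-1}^{\mathsf T}=(M_i)_{j,j-1}f_j$. Hence $\psi_i$ depends only on the rotations of agent $i$. The Hessians have spectrum in $[\lambda,L]$, and

$$w^*=V(t^*\otimes\xi_0)=(t_1^*\xi_1,\dots,t_N^*\xi_N).$$

Multiplying the linear term by a constant, we arrange that $\|w^*\|=R$. Then

$$\|w-w^*\|\ge\|w_N-q^rR\,\xi_N\|.$$

For each seed, apply Lemma 2.3(i) to $w_N/(q^rR)$, recalling that (D1) gives $4N\sqrt b/D\le\delta$. Averaging over the seed and fixing the rotations finishes the proof. □

**Corollary 4.2** *Let $b\ge1$ and $d\ge10(r+1)^2\sqrt b$. Suppose that a protocol with $r$ rounds and $b$ bits minimizes $\frac12(\psi_1+\psi_2)$ to expected accuracy $\epsilon$ on the class of Theorem 4.2. Then*

$$r\ge\frac{\sqrt\kappa-1}{4}\,\ln\frac{\lambda R^2}{8\epsilon}.$$

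*Proof* Take $\delta=1/2$ in Theorem 4.2. Strong convexity and Jensen's inequality give $\epsilon\ge\lambda q^{2r}R^2/8$. Now use $\ln(1/q)\le2/(\sqrt\kappa-1)$. □

**Remark 4.1** The Chebyshev iteration, exchanging exact gradients once per round, achieves $\|w-w^*\|\le2q^rR$. Theorem 4.2 matches this within a factor $2/(1-\delta)$.

The two Hessians differ in norm by at most $L-\lambda$. For $\lambda,\zeta\in(0,1)$, the choice $L=\lambda+\zeta(1-\lambda)$ and $R=q/\sqrt{1-q^2}$ gives 1-smooth quadratics that are $\zeta$-related in the sense of [7]. Corollary 4.2 then has the leading factor $\frac14(\sqrt{1+\zeta(1/\lambda-1)}-1)$ of [7, Theorem 1], with no span assumption. For messages of $\ell$ bits per coordinate, its hypothesis holds as soon as $d\ge200\,\ell\,(r+1)^5$.
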